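# The Cost of Conditioning in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered randomized smoothing votes among the Gaussian proposals that fall in a retained set. It is analyzed separately from ordinary smoothing because conditioning is not a fixed post-processing of one proposal. We show that it is close to a fixed post-processing of a few proposals, and we determine how many. Let the dimension be $d$ and let the retention probability be at least $e^{-h}$. At fixed accuracy, the optimal number has order $\log\min\{d,h\}$ for convex sets, $\sqrt{\min\{d,h\}}$ under a uniform conditional covariance bound, and $h$ for arbitrary sets. Rejection sampling uses about $e^h$. Our upper and lower bounds match jointly in dimension, retention, covariance, and accuracy. They also determine what a filter can add to certified robustness. For fixed label probabilities, a convex filter improves on the best unfiltered classifier by a factor of order at most $\sqrt{\log d}$ in radius. A covariance-bounded filter improves on it by order at most $d^{1/4}$. A cube attains the first factor, and two concentric shells attain the second.

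## 1 Introduction

Consider a smoothed classifier whose filter keeps one proposal in a billion. Rejection sampling turns about $10^9$ proposals into one vote. Treating that procedure as post-processing divides the usual radius (Cohen et al., 2019) by more than $30{,}000$. Yet if the retained set is convex, fifteen proposals suffice to reproduce the vote within total variation $0.001$. The procedure that does so never sees the center and works in every dimension.

Khilji, Furutanpey, and Dustdar (2026) study when the retained laws at two centers obey Gaussian comparisons. Convexity preserves the event comparison, and a uniform covariance bound preserves divergence comparisons. They distinguish conditioning from projections and repairs, which apply one common map at all centers. In their experiments, the sound filtered certificates remain below those of unfiltered smoothing.

Two questions remain. How far is conditioning from a common map, and can a filter certify anything that unfiltered smoothing cannot? Pairwise comparisons answer neither, since a base classifier must serve all centers at once.

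We answer the first question by counting the proposals that a common map needs. The count then bounds the advantage of a filter, because $n$ proposals carry the same information as one proposal with $\sqrt n$ times less noise.

**Contributions.**

- We find the optimal number of proposals for convex, covariance-bounded, and arbitrary retained sets, up to absolute constants (Theorem 1).
- We construct a simulator from the retention probability at complex centers (Proposition 2). Its analysis uses a dimension-free strengthening of Gaussian hypercontractivity for laws with subgaussian score (Proposition 3).
- We convert every filtered classifier into an unfiltered one with a bounded loss in radius (Corollary 4). Explicit filters show that the loss is unavoidable for every base classifier and noise scale (Theorem 5).

## 2 Simulating filtered Gaussian smoothing

Let $G_a=\mathcal N(a,\sigma^2I_d)$, and let $K\subseteq\mathbb R^d$ be a Borel set of positive measure. Its occupancy, log occupancy, and retained law are
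$$\zeta(a)=G_a(K),\qquad \ell(a)=\log\zeta(a),\qquad Q_a=G_a(\cdot\mid K).$$
For $4\le h\le\infty$, put $A_h=\{a:\zeta(a)\ge e^{-h}\}$. Thus $A_\infty=\mathbb R^d$.

A *simulator* is a Markov kernel $T$ from $(\mathbb R^d)^n$ to $K$. It may depend on $K$ and the numerical parameters, but not on the center. Define
$$N_\varepsilon(K,h)=\min\Big\{n\ge1:\ \text{some }T\text{ has }\sup_{a\in A_h}d_{\rm TV}(G_a^{\otimes n}T,\,Q_a)\le\varepsilon\Big\}.$$
The sample mean is sufficient. A simulator is therefore equivalent to a kernel applied to one draw from $\mathcal N(a,\sigma^2I/n)$.

Call $K$ *$\Lambda$-bounded* if $\operatorname{Cov}(Q_c)\preceq\Lambda\sigma^2I$ for every $c\in\mathbb R^d$. This is the global premise of the conditional Rényi certificate of Khilji et al. The case $\Lambda=1$ is equivalent to concavity of $\ell$ and includes every convex set.

We write $\gamma$ for the standard Gaussian law, $\Phi$ for the normal CDF, $|\cdot|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Norms of functions are taken under $\gamma$. The vectors $\xi,\eta$ are independent standard Gaussians, and $W=\xi+i\eta$. The product $\langle\cdot,\cdot\rangle$ extends bilinearly to $\mathbb C^d$. A random vector $X$ is *$\Lambda$-subgaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\Lambda|u|^2/2}$ for all real $u$. The constants $C$ and those in $\asymp$ and $\gtrsim$ are absolute.

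## 3 Geometry determines the cost of conditioning

**Theorem 1 (Optimal number of proposals).** There is an absolute $\varepsilon_0>0$ with the following property. Let $d\ge1$, $4\le h\le\infty$, $0<\varepsilon\le\varepsilon_0$, and $L=\log(1/\varepsilon)$.

(a) For convex sets,
$$\sup_{K\text{ convex}}N_\varepsilon(K,h)\asymp\log\min\{d,h\}+L.$$

(b) For finite $1\le\Lambda\le h$ and $D=\min\{d,h/\Lambda\}$,
$$\sup_{K\ \Lambda\text{-bounded}}N_\varepsilon(K,h)\asymp\Lambda\big(\sqrt{DL}+L\big).$$

(c) For arbitrary sets,
$$\sup_KN_\varepsilon(K,h)\asymp hL.$$

The upper bounds hold for every $\varepsilon\le1/2$.

With $h=\infty$, parts (a) and (b) cover every center, however small its retention probability. Convexity and concave log occupancy give the same pairwise divergence bounds. Their simulation costs, $\log d$ and $\sqrt d$, differ exponentially.

By rescaling, we take $\sigma=1$ in the rest of this section and in all proofs.

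**Convex sets.** Add a fresh proposal to a retained one. Given the sum, the law of the retained proposal does not depend on the center. Resampling from that law is a step of the proximal sampler of Lee, Shen, and Tian (2021).

> **Algorithm 1. Convex conditioning without the center**
>
> **Input:** proposals $Z_0,\dots,Z_{k+1}$, where $k=\lceil\log_2(\sqrt{\min\{d,h\}}/\varepsilon)\rceil$.
>
> 1. If $d\le h$, draw $X_0\sim Q_{Z_0}$. Otherwise set $X_0=Z_0$.
> 2. For $j=1,\dots,k+1$, draw $X_j$ from $\mathcal N\big((X_{j-1}+Z_j)/2,\ I/2\big)$ conditioned on $K$.
> 3. Return $X_{k+1}$.

Appendix A shows that its error is at most $\varepsilon$.

**Nonconvex sets.** The contraction behind Algorithm 1 fails without convexity. We use instead the fact that occupancy is an entire function. For $m\in\mathbb R^d$, $u\in\mathbb C^d$, and $X\sim Q_a$, define
$$H_{a,m}(u)=e^{-\langle m,u\rangle}\frac{\zeta(a+u)}{\zeta(a)}=\mathbb E\exp\Big(\langle u,X-a-m\rangle-\tfrac12\langle u,u\rangle\Big).\tag{1}$$

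**Proposition 2 (Simulation from complex occupancy).** Let $p\ge1$ be an integer, $0<t\le p^{-1/2}$, and $0<s\le t/1001$. There is a kernel whose inputs are a vector $m$ and three independent draws from $\mathcal N(a,s^2I)$, and whose output is within $2^{1-p}$ of $Q_a$ in total variation whenever
$$\|H_{a,m}(tW)\|_p\le10.$$

The kernel weights a proposal by a nearly unbiased estimate of reciprocal occupancy. It then conditions on a sufficient statistic. Completeness of the Gaussian family forces the resulting signed measure to have mass close to one. Appendix B gives the proof and deduces the upper bound in (c) from hypercontractivity.

The square root in (b) needs a stronger inequality. Write $P_\rho\psi(y)=\mathbb E\psi(\sqrt\rho\,y+\sqrt{1-\rho}\,\xi)$.

**Proposition 3 (Quadratic Rényi decay).** Let $\Lambda\ge1$. Let $\psi>0$ be a smooth probability density with respect to $\gamma$, and put $w=\nabla\log\psi$. Assume that $\log\psi$ and $|w|$ are bounded above by multiples of $1+|x|$. Suppose that, under $\psi\gamma$, the vector $w$ is $\Lambda$-subgaussian and $\mathbb Ee^{|w|^2/(32\Lambda)}\le e^D$. Then
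$$\log\|P_\rho\psi\|_2^2\le384\,\Lambda^2D\rho^2\qquad\text{for }0\le\rho\le\frac1{384\Lambda}.$$

Hypercontractivity alone gives a bound linear in $\rho$. We gain the second factor by applying it after conditioning on a noisy copy of the score. Appendix C proves the proposition and the upper bound in (b).

**Matching witnesses.** The output probabilities of a simulator are entire functions of the center, with growth controlled by $n$. Conditional probabilities can have poles at the complex zeros of $\zeta$. A nearby pole therefore forces $n$ to be large. Appendix D locates such poles for two bands, two shells, and a cube.

## 4 Bounding the gain from a filter

Let $f$ be a task rule with finitely many labels, and put $p_y(a)=Q_a(f=y)$. Write $p_A$ and $p_B$ for the two largest values.

**Corollary 4 (Removing the filter).** Let $n=N_\varepsilon(K,h)$ be finite. There is a randomized base classifier that evaluates $f$ once and whose ordinary Gaussian smoothing at scale $\sigma/\sqrt n$ has label probabilities within $\varepsilon$ of $p_y$ throughout $A_h$. At every $a\in A_h$ with $p_A-p_B>2\varepsilon$, it selects the filtered label and has certified radius at least
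$$\frac{\sigma}{2\sqrt n}\Big[\Phi^{-1}(p_A-\varepsilon)-\Phi^{-1}(p_B+\varepsilon)\Big].$$

The base classifier is the simulator followed by $f$. The radius is that of Cohen et al. (2019, Theorem 1), which permits randomized base classifiers.

For convex $K$, Khilji et al. certify $r_{\rm cond}=\frac\sigma2[\Phi^{-1}(p_A)-\Phi^{-1}(p_B)]$. Their Rényi radius is at most $r_{\rm cond}/\sqrt\Lambda$. Indeed, it scales as $\Lambda^{-1/2}$, and at $\Lambda=1$ it also applies without a filter, where $r_{\rm cond}$ is tight. For fixed $0<p_B<p_A$, the gain over unfiltered smoothing therefore has order at most
$$\sqrt{1+\log\min\{d,h\}}\quad\text{for convex sets},\qquad \min\{d,h\}^{1/4}\quad\text{for }\Lambda\text{-bounded sets}.$$
In particular, a filter that retains a constant fraction of proposals gains at most a constant factor.

**Theorem 5 (Both gains are attained).** Let $d$ be sufficiently large. In each case below there are a binary task rule and nonempty compact sets $S_0,S_1$ with $p_y\ge0.9$ on $S_y$.

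(a) The set $K$ is the cube $[-\sigma,\sigma]^d$, the task rule is linear, and $\Gamma=\sqrt{\log d}$.

(b) The set $K$ is a $1$-bounded union of two concentric shells, and $\Gamma=d^{1/4}$.

In both cases, every randomized binary base classifier, smoothed without a filter at any scale $\tau>0$, has label probabilities $\tilde p_y$ satisfying
$$\min_y\ \min_{a\in S_y}\ \tau\min\{\Phi^{-1}(\tilde p_y(a)),\,z\}\le\frac{Cz\sigma}{\Gamma}\qquad\text{for every }z\ge1.\tag{2}$$

The filtered classifier is certified at radius $\sigma$ on all of $S_0\cup S_1$. In (a) its radius is at least $\sigma\Phi^{-1}(0.9)>\sigma$. In (b) the order-one certificate of Khilji et al. gives at least $\sigma\sqrt{-2\log0.6}>\sigma$.

The left side of (2) is the standard unfiltered radius at the worst point, with its finite-sample cap. With $M$ samples and error level $\delta$, that cap is $z=\Phi^{-1}(\delta^{1/M})=O(\sqrt{\log M})$. Matching the filtered radius therefore takes $d^{\Omega(1)}$ model evaluations in (a) and $\exp(\Omega(\sqrt d))$ in (b). A constant number of draws from $Q_a$ suffices to certify a constant multiple of $\sigma$. The proof is in Appendix D.

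## 5 Related work

Khilji et al. (2026) provide the setting and the filtered certificates used here. Their convex result specializes the tradeoff theorem of Gopi, Lee, and Liu (2022). These results compare two centers at a time. Mohapatra et al. (2021) show that ordinary smoothing shrinks bounded decision regions. The data in Theorem 5(b) exploit the same effect.

Simulating one family from another is the subject of the comparison of experiments (Torgersen, 1991). Closest to our problem, Lou, Bresler, and Pananjady (2025) map a scalar Gaussian source to location families and to Gaussians with transformed means. Their loss is polylogarithmic in $1/\varepsilon$, and their high-dimensional applications act entry by entry. Like them, we correct a signed kernel. Our targets need not have product structure, and our rates are optimal.

A proposal also gives a stochastic gradient of the Gaussian potential. Chen, Chewi, Daskalakis, and Rakhlin (2026) obtain high-accuracy samplers from such gradients under smoothness and isoperimetry. Their bound is linear in the total noise variance, which here is $d$. Ganesh, Thakurta, and Upadhyay (2023) analyze the privacy of Langevin diffusion through its Gaussian increments, an idea related to Algorithm 1. Block and Polyanskiy (2023) study samplers that return one of their inputs. Such a sampler needs at least $(1-\varepsilon)/\zeta(a)$ proposals in our setting.

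Vence-Nogueira (2026) uses a complex zero of a normalizer to prove a $\log(1/\varepsilon)$ lower bound for Gaussian tilting with value queries. Our lower bounds use the same obstruction in a different access model. Appendix E lists the other borrowed techniques.

## 6 Limitations and conclusion

The rates are worst-case over each class of sets. They do not characterize the cost of an individual filter. We count proposals rather than running time. Algorithm 1 needs a truncated Gaussian sampler. The nonconvex simulators require high-dimensional integrals and have large constants. Theorem 5 concerns the standard unfiltered certificate. Its filters have exponentially small retention, so they must be sampled through their product or radial structure. We report no experiments.

Conditioning is approximately a common post-processing of a less noisy Gaussian. The geometry of the retained set determines how much less noise is needed. The same quantity limits the certified gain from filtering, and nonconvex filters can make that gain polynomial in the dimension.

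## References

- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Chen, H.-B. and Niles-Weed, J. (2022). Asymptotics of smoothed Wasserstein distances. *Potential Anal.* 56.
- Cohen, J., Rosenfeld, E., and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Ganesh, A., Thakurta, A., and Upadhyay, J. (2023). Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*.
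- Gopi, S., Lee, Y. T., and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Khilji, S. I., Furutanpey, A., and Dustdar, S. (2026). The geometry of randomized smoothing on feasible sets. arXiv:2609.39497.
- Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Lou, M., Bresler, G., and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
- Mohapatra, J., Ko, C.-Y., Weng, T.-W., Liu, S., Chen, P.-Y., and Daniel, L. (2021). Hidden cost of randomized smoothing. *AISTATS*.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
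- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge.
- Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.

## Appendix A. Preliminaries and convex sets

We use the following classical results.

- **Entropy inequality.** We have $\mathbb E_{P'}g\le D_{\rm KL}(P'\|P)+\log\mathbb E_Pe^g$. In particular, if $X$ is $\Lambda$-subgaussian under $P$, then
$$|\mathbb E_{P'}X|^2\le2\Lambda D_{\rm KL}(P'\|P).\tag{3}$$
- **Log-Sobolev inequality** (Gross, 1975). We have $D_{\rm KL}(\psi\gamma\|\gamma)\le\frac12\int|\nabla\log\psi|^2\psi\,d\gamma$.
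- **Hypercontractivity** (Nelson, 1973). We have $\|P_\rho\psi\|_2\le\|\psi\|_{1+\rho}$.
- **Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). A $\lambda$-strongly log-concave law on a convex set satisfies $\operatorname{Var}g\le\operatorname{Lip}(g)^2/\lambda$ (Brascamp and Lieb, 1976).

Differentiation under the integral gives
$$\nabla\ell(a)=\mathbb E_{Q_a}X-a,\qquad\nabla^2\ell(a)=\operatorname{Cov}(Q_a)-I.$$
If $K$ is $\Lambda$-bounded with $\Lambda\ge1$, it follows that $\nabla\ell$ is $\Lambda$-Lipschitz and that $X-\mathbb EX$ is $\Lambda$-subgaussian under every $Q_a$.

A nonnegative function $g$ with $\nabla^2g\preceq\lambda I$ satisfies $|\nabla g|^2\le2\lambda g$. This follows by evaluating $g$ at $x-\nabla g(x)/\lambda$. Hence, for every $K$,
$$|\nabla\ell|^2\le-2\ell,\qquad\text{and }\sqrt{-2\ell}\text{ is }1\text{-Lipschitz}.\tag{4}$$
The same holds when $\mathbf 1_K$ is replaced by a function with values in $[0,1]$ and positive integral.

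**Proof of the upper bound in Theorem 1(a).** Let $\Pi(v,\cdot)$ have density proportional to $\mathbf 1_K(x)e^{\langle v,x\rangle-|x|^2}$. This is the law in step 2 of Algorithm 1, with $v=X_{j-1}+Z_j$. If $X\sim Q_a$ and $Z\sim G_a$ are independent, then $X$ given $X+Z=v$ has law $\Pi(v,\cdot)$. Thus $Q_a$ is invariant for the operator $Rg(x)=\mathbb E\,\Pi g(x+Z)$.

For a unit vector $u$, Cauchy–Schwarz and Brascamp–Lieb give
$$\partial_u\Pi g(v)=\operatorname{Cov}_{\Pi(v,\cdot)}\big(g(X),\langle u,X\rangle\big)\le\tfrac12\operatorname{Lip}(g).$$
So $R$ halves Lipschitz constants. The same calculation shows that $c\mapsto Q_cg$ is $\operatorname{Lip}(g)$-Lipschitz.

Let $g$ be $1$-Lipschitz. The first initialization has $|\mathbb Eg(X_0)-Q_ag|\le\mathbb E|Z_0-a|\le\sqrt d$. The second has error at most $\sqrt{2h}$, by Gaussian concentration, (3), and $D_{\rm KL}(Q_a\|G_a)\le h$.

For any event $E$, the function $R\mathbf 1_E$ is a Gaussian smoothing of a function with values in $[0,1]$. It is therefore $(2\pi)^{-1/2}$-Lipschitz. Applying the initialization bound to $R^{k+1}\mathbf 1_E$ gives
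$$|\mathbb P(X_{k+1}\in E)-Q_a(E)|\le2^{-k}\sqrt{\min\{d,h\}/\pi}\le\varepsilon.\qquad\square$$

## Appendix B. Simulation from complex occupancy

**Lemma 6 (Cauchy estimates).** Let $H$ be entire on $\mathbb C^d$, let $p\ge1$, and suppose $\beta=\|H(tW)\|_p<\infty$. Then $\mathbb EH(tW)=H(0)$, and $\|H(sW)\|_p\le\beta$ for $0\le s\le t$. For $0\le s\le t/2$,
$$\|H(sW)-H(0)\|_p\le\frac{s\beta}{t-s},\qquad\|\nabla H(sW)\|_p\le\frac{C\beta}{t\sqrt p}.$$

*Proof.* The vectors $W$ and $e^{i\theta}W$ have the same law. The first two claims follow from the mean value property and subharmonicity along $\lambda\mapsto\lambda W$.

The homogeneous part $H_j(tW)$ is the $j$th Fourier coefficient of $\theta\mapsto H(e^{i\theta}tW)$. Hence $\|H_j(sW)\|_p\le(s/t)^j\beta$. Summing over $j\ge1$ gives the third claim.

Let $W'$ be an independent copy of $W$, and put $r^2=t^2-s^2$. The first Fourier coefficient of $\theta\mapsto H(sW+re^{i\theta}W')$ is $r\langle\nabla H(sW),W'\rangle$, so this variable has norm at most $\beta$. Given $W$, its real part is a centered Gaussian with standard deviation $r|\nabla H(sW)|$. A standard normal variable has $L^p$ norm of order $\sqrt p$, which gives the last claim. $\square$

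**Proof of Proposition 2.** Let $\varphi_\kappa$ be the density of $\mathcal N(0,\kappa I)$, and let $q_a$ be the density of $Q_a$. Define $F(v)=e^{-\langle m,v\rangle}\zeta(v)$ and
$$J_m(v,z)=\mathbf 1_K(z)\,e^{-\langle m,z\rangle+|m|^2/2}\,\varphi_{1-s^2}(z-m-v),\qquad J_m(v)=\int J_m(v,z)\,dz>0.$$
Completing squares gives, for all real $b$ and $v$,
$$\mathbb EJ_m(b+s\xi,z)=F(b)q_b(z),\qquad J_m(v)=\mathbb EF(v+is\eta),\tag{5}$$
$$J_m(v)=e^{-\langle m,v\rangle-s^2|m|^2/2}J_0(v+s^2m).\tag{6}$$
We have $|F(x+iy)|\le e^{-\langle m,x\rangle+|y|^2/2}$ and $ps^2<1$. All expectations below therefore converge absolutely at every center.

*Construction.* Call the three draws $Y_1,Y_2,Y_3$, and condition on $Y_1$. Put
$$c=J_m(Y_1),\qquad B=1-F/c,\qquad U(y)=\frac1c\,\mathbb E_\eta\sum_{j=0}^{p-1}B(y+is\eta)^j.$$
The function $U$ is real because $\eta$ is symmetric. With $\bar Y=(Y_2+Y_3)/2$, define the signed density
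$$\omega(\bar Y,z)=\mathbb E\big[J_m(Y_2,z)\,U(Y_3)\mid\bar Y\big].$$
By sufficiency, this function does not depend on the center. The kernel samples from the normalized positive part $\omega_+$. If that part vanishes, it returns a fixed point of $K$. The construction is jointly measurable in $m$ and the draws.

*Mean and total mass.* At any center $b$, Lemma 6 gives
$$\mathbb EU(b+s\xi)=\frac1c\sum_{j<p}B(b)^j=\frac{1-B(b)^p}{F(b)}.$$
Independence and (5) then give
$$\mathbb E_b\,\omega(\bar Y,z)=(1-B(b)^p)\,q_b(z).\tag{7}$$
So $\int\omega\,dz$ has mean $1-B(b)^p$ for every $b$. The statistic $1-\mathbb E_\eta B(\bar Y+is\eta/\sqrt2)^p$ has the same mean. Completeness of the Gaussian location family implies
$$\int\omega(\bar Y,z)\,dz=1-\mathbb E_\eta B(\bar Y+is\eta/\sqrt2)^p\qquad\text{almost surely}.\tag{8}$$

*Error at the true center.* Put $\delta=1/100$. Lemma 6 and the hypothesis give $\|F(a+sW)/F(a)-1\|_p\le\delta$. By (5), Jensen's inequality, and Markov's inequality, $|c/F(a)-1|\le2\delta$ with probability at least $1-2^{-p}$. Fix such a value of $c$. Then
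$$|B(a)|\le\|B(a+sW/\sqrt2)\|_p\le\|B(a+sW)\|_p\le\frac{3\delta}{1-2\delta}\le4\delta.$$
Equation (8) gives $\mathbb E|\int\omega-1|\le(4\delta)^p$.

If $|B|\le1/2$, the sum $\sum_{j<p}B^j$ has nonnegative real part. Otherwise its modulus is at most $2(2|B|)^p$. Hence
$$\mathbb E\int\omega_-\le F(a)\,\mathbb EU_-(Y_3)\le3(8\delta)^p.$$
The total variation norm of the sampled law minus $\omega$ is at most $|\int\omega-1|+2\int\omega_-$. With (7), the conditional output law is therefore within $(4\delta)^p+3(8\delta)^p\le2^{-p}$ of $Q_a$ in $d_{\rm TV}$. The excluded values of $c$ add at most $2^{-p}$. $\square$

**A moment identity.** Let $X_1,\dots,X_p$ be independent with law $Q_a$, and put $S=p^{-1/2}\sum_j(X_j-a-m)$. Let $\psi_S$ be its density with respect to $\gamma$. For $m=0$ we have $\psi_S\le\zeta(a)^{-p}$. Changing $m$ translates this density and multiplies it by the exponential of an affine function. Thus $\psi_S\in L^2(\gamma)$.

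Write $\hat\psi_S(\alpha)$ for its orthonormal Hermite coefficients. By (1),
$$H_{a,m}(u)^p=\sum_\alpha\hat\psi_S(\alpha)\frac{(\sqrt p\,u)^\alpha}{\sqrt{\alpha!}}.$$
The monomials $W^\alpha$ are orthogonal, with $\mathbb E|W^\alpha|^2=2^{|\alpha|}\alpha!$. For $\rho=2t^2p\le1$, this gives
$$\mathbb E|H_{a,m}(tW)|^{2p}=\sum_\alpha\rho^{|\alpha|}\hat\psi_S(\alpha)^2=\|P_\rho\psi_S\|_2^2.\tag{9}$$

**Proof of the upper bound in Theorem 1(c).** We may assume $h<\infty$. Take $m=0$, $p=\lceil\log_2(2/\varepsilon)\rceil$, and $t^2=1/(2ph)$, so that $\rho=1/h$. For $a\in A_h$, hypercontractivity and $\psi_S\le e^{ph}$ bound (9) by $e^{2\rho ph}=e^{2p}$. Hence $\|H_{a,0}(tW)\|_p\le e$. Apply Proposition 2 with $s^{-2}=\lceil1001^2/t^2\rceil$. Each of its three draws is an average of $s^{-2}\le ChL$ proposals. $\square$

## Appendix C. Covariance-bounded sets

### C.1 Proof of Proposition 3

Write $P=\psi\gamma$. We first show that
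$$\log\mathbb E_P\psi^b\le64\Lambda Db\qquad\text{for }0<b\le1/(64\Lambda).\tag{10}$$
Let $A=\log\mathbb E_P\psi^b$, which is nonnegative by Jensen's inequality. Put $P'=e^{-A}\psi^bP$, $J=\mathbb E_{P'}\log\psi$, and $\kappa=D_{\rm KL}(P'\|P)=bJ-A$. Both $A$ and $\kappa$ lie in $[0,bJ]$. The log-Sobolev and entropy inequalities give
$$J+\kappa=D_{\rm KL}(P'\|\gamma)\le\frac{(1+b)^2}{2}\mathbb E_{P'}|w|^2\le32\Lambda(D+\kappa)\le32\Lambda D+J/2.$$
Thus $J\le64\Lambda D$, which proves (10).

Now fix $0<\rho\le1/(384\Lambda)$. Let $\mathbb P$ be the joint law of
$$x\sim P,\qquad y=\sqrt\rho\,x+\sqrt{1-\rho}\,\xi,\qquad z=w(x)+\sqrt\Lambda\,\eta,$$
where $x,\xi,\eta$ are independent. With respect to $\gamma$, the density of $y$ is $g=P_\rho\psi$. Let $\psi_z$ be the density of $x$ given $z$. Then $g_z=P_\rho\psi_z$ is the density of $y$ given $z$.

Put $\Xi(\rho)=\|P_\rho\psi\|_2^2\ge1$. The Hermite expansion gives $\Xi'=\|P_\rho\nabla\psi\|_2^2$. Bayes' rule gives $P_\rho\nabla\psi(y)=g(y)\,\mathbb E[z\mid y]$. With the probability law $\nu=(g(y)/\Xi)\,\mathbb P$, we obtain
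$$(\log\Xi)'=\mathbb E_\nu\big|\mathbb E[z\mid y]\big|^2.$$

Under $\mathbb P$, the vector $z$ is $2\Lambda$-subgaussian. Its conditional law given $y$ is the same under $\nu$ and $\mathbb P$. That law has density $g_z(y)/g(y)$ with respect to the $\mathbb P$-marginal of $z$. Inequality (3) and Jensen's inequality yield
$$(\log\Xi)'\le4\Lambda\,\mathbb E_\nu\log\frac{g_z(y)}{g(y)}\le4\Lambda\log\frac{\mathbb Eg_z(y)}{\Xi}\le4\Lambda\log\mathbb E\|g_z\|_2^2.\tag{11}$$
Since $\mathbb E[\psi_z(x)^\rho\mid z]=\int\psi_z^{1+\rho}d\gamma\ge1$, hypercontractivity gives
$$\|g_z\|_2^2\le\mathbb E[\psi_z(x)^\rho\mid z]^{2/(1+\rho)}\le\mathbb E[\psi_z(x)^{2\rho}\mid z].$$

Let $\pi$ be the Lebesgue density of $z$. Then
$$\psi_z(x)=\psi(x)\cdot\frac{\varphi_\Lambda(z-w(x))}{\varphi_\Lambda(z)}\cdot\frac{\varphi_\Lambda(z)}{\pi(z)}.$$
Put $b=6\rho$ and consider the $b$th moments of the three factors. The first is at most $e^{64\Lambda Db}$ by (10). The second equals $\mathbb Ee^{b(1+b)|w|^2/(2\Lambda)}$, which is at most $e^{32Db}$ by Jensen's inequality. The third is at most one, again by Jensen's inequality. Hölder's inequality with three equal exponents gives
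$$\log\mathbb E\psi_z(x)^{2\rho}\le32\Lambda Db=192\Lambda D\rho.$$
By (11), $(\log\Xi)'\le768\Lambda^2D\rho$. Integration from $\Xi(0)=1$ completes the proof. $\square$

### C.2 Complex moments

For the rest of this appendix, $K$ is $\Lambda$-bounded, $D=\min\{d,h/\Lambda\}$, and
$$t_0^2=\frac1{2000\,\Lambda(\sqrt{Dp}+p)}.$$

**Lemma 7 (Moments with the exact slope).** If $a\in A_{4h}$, $m=\nabla\ell(a)$, and $t\le t_0$, then $\|H_{a,m}(tW)\|_{2p}\le2$.

*Proof.* We verify the hypotheses of Proposition 3 after one smoothing step. For any $X$ independent of $\xi$, the density of $\tilde X=(X+\xi)/\sqrt2$ with respect to $\gamma$ has logarithmic gradient
$$\mathbb E\big[(X-\xi)/\sqrt2\ \big|\ \tilde X\big].\tag{12}$$
This follows by differentiating the Gaussian convolution.

*One summand.* Put $\bar X_j=X_j-a-m$, take independent standard Gaussians $\xi_j$, and let
$$v_j=\mathbb E\big[(\bar X_j-\xi_j)/\sqrt2\ \big|\ \bar X_j+\xi_j\big].$$
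The vectors $v_j$ are independent and $\Lambda$-subgaussian. In particular,
$$\mathbb Ee^{|v_1|^2/(4\Lambda)}=\mathbb Ee^{\langle v_1,\xi\rangle/\sqrt{2\Lambda}}\le\mathbb Ee^{|\xi|^2/4}=2^{d/2}.$$

For a dimension-free bound, let $\tilde\zeta$ be the occupancy of $\sqrt2(K-a)$. The vector $Y=(X_1-a+\xi_1)/\sqrt2$ has density $\tilde\zeta/\zeta(a)$ with respect to $\gamma$. By (12), $v_1=\nabla\log\tilde\zeta(Y)-m/\sqrt2$. Applying (4) to both terms gives $|v_1|^2\le-4\log\tilde\zeta(Y)+8h$. Hence
$$\mathbb Ee^{|v_1|^2/4}\le e^{2h}\,\mathbb E[1/\tilde\zeta(Y)]=e^{2h}/\zeta(a)\le e^{6h}.$$
With Jensen's inequality, the two bounds give $\mathbb Ee^{|v_1|^2/(4\Lambda)}\le e^{6D}$.

*The sum.* For $I\subseteq\{1,\dots,p\}$, put $v_I=p^{-1/2}\sum_{j\in I}v_j$, and write $v$ for the full sum. Let $\beta=1/(32\Lambda)$ and $\mathcal M=\mathbb Ee^{\beta|v|^2}$. This is finite because $v$ is $\Lambda$-subgaussian. For a uniformly random $I$,
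$$|v|^2=\frac1p\sum_j|v_j|^2+4\,\mathbb E_I\langle v_I,v_{I^c}\rangle.$$
Cauchy–Schwarz and convexity give
$$\mathcal M^2\le\mathbb Ee^{2\beta|v_1|^2}\cdot\mathbb Ee^{8\beta\langle v_I,v_{I^c}\rangle}.$$
Integrating out $v_{I^c}$ bounds the last factor by $\mathbb Ee^{32\beta^2\Lambda|v_I|^2}=\mathbb Ee^{\beta|v_I|^2}$. This is at most $\mathcal M$, since $v_{I^c}$ is centered and independent of $v_I$ given $I$. Therefore $\mathcal M\le\mathbb Ee^{2\beta|v_1|^2}\le e^{2D}$.

*Conclusion.* The vector $\tilde S=(2p)^{-1/2}\sum_j(\bar X_j+\xi_j)$ has density $\psi=P_{1/2}\psi_S$. By (12), its score is $w=\mathbb E[v\mid\tilde S]$. So $w$ is $\Lambda$-subgaussian and $\mathbb Ee^{|w|^2/(32\Lambda)}\le e^{2D}$.

Before centering, $\psi$ is a unit Gaussian smoothing of a bounded nonnegative function. It is then bounded, and (4) gives linear growth of its score. Centering preserves the growth hypotheses of Proposition 3.

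Since $4t^2p\le1/(384\Lambda)$, equation (9) and Proposition 3 give
$$\log\|H_{a,m}(tW)\|_{2p}=\frac1{2p}\log\|P_{4t^2p}\psi\|_2^2\le6144\,\Lambda^2Dp\,t^4\le\log2.\qquad\square$$

### C.3 Estimating the slope

**Lemma 8 (Pilot estimate).** Let $0<s\le t_0/1001$ and $Y_0\sim\mathcal N(a,s^2I)$. There are an absolute $C_1\ge1$ and a statistic $\hat m(Y_0)$ such that, for every $a\in A_h$,
$$\mathbb P\Big(|\hat m-\nabla\ell(a)|>\frac{C_1}{t_0\sqrt p}\Big)\le2^{1-p}.$$

*Proof.* If $D=d$, take $\hat m=\nabla\ell(Y_0)$. With probability at least $1-e^{-p}$, its error is at most $\Lambda s(\sqrt d+\sqrt{2p})\le1/(t_0\sqrt p)$.

Otherwise $D=h/\Lambda$, and we take $\hat m=\nabla\log J_0(Y_0)$. Since $\Lambda s^2\le1/2$, the equation $b+s^2\nabla\ell(b)=a$ has a solution by contraction. Put $\mu=\nabla\ell(b)$. Then $|\mu-\nabla\ell(a)|\le\Lambda s^2|\mu|$, so (4) gives $|\mu|\le2\sqrt{2h}$. Hence $|b-a|\le\sqrt{2h}$, and (4) gives $b\in A_{4h}$. Moreover,
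$$t_0\sqrt p\,|\mu-\nabla\ell(a)|\le3\,\big(t_0^2\Lambda\sqrt{Dp}\big)\big(t_0\sqrt\Lambda\big)\le1.$$

Write $Y_0=b+s^2\mu+s\xi$ and $H=H_{b,\mu}$. Equations (6) and (5) give
$$\hat m-\mu=\nabla\log J_\mu(b+s\xi)=\frac{\mathbb E_\eta\nabla H(sW)}{\mathbb E_\eta H(sW)}.$$
By Lemmas 6 and 7, the numerator has $L^p$ norm at most $C/(t_0\sqrt p)$. The denominator is within $1/4$ of one in $L^p$. Markov's inequality at twice these levels completes the proof. $\square$

**Proof of the upper bound in Theorem 1(b).** Take $p=\lceil\log_2(4/\varepsilon)\rceil$, $t=t_0/C_1$, and $s^{-2}=\lceil1001^2/t^2\rceil$. Use one draw from $\mathcal N(a,s^2I)$ to compute $\hat m$. On the good event of Lemma 8, the error $\Delta=\nabla\ell(a)-\hat m$ satisfies $pt^2|\Delta|^2\le1$. Cauchy–Schwarz and Lemma 7 give
$$\|H_{a,\hat m}(tW)\|_p\le2\,\|e^{t\langle\Delta,\xi\rangle}\|_{2p}=2e^{pt^2|\Delta|^2}\le10.$$
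Apply Proposition 2 to three further draws. The total error is at most $2^{2-p}\le\varepsilon$. The number of proposals is $4s^{-2}\le C\Lambda(\sqrt{DL}+L)$. $\square$

## Appendix D. Lower bounds and separating filters

Call $u$ *$\tau$-smoothed* if $u(a)=\mathbb Eg(a+\tau\xi)$ for a measurable $g$ with values in $[0,1]$. For a simulator with $n$ proposals, the mean of any $[0,1]$-valued function of its output is $n^{-1/2}$-smoothed.

A witness $K\subseteq\mathbb R^k$ with $k\le d$ is embedded as $K\times\mathbb R^{d-k}$. This preserves occupancy, convexity, and $\Lambda$-boundedness for $\Lambda\ge1$. We also use that $\zeta(a)\ge e^{-|a|^2/2}\zeta(0)$ when $K=-K$.

### D.1 Smoothed functions cannot approximate a pole

**Lemma 9 (Taylor coefficients).** Let $u$ be $\tau$-smoothed on $\mathbb R^k$, and let $\theta$ be uniform on the unit sphere. Then $u(xe_1)=\sum_jc_jx^j$ and $\mathbb Eu(\sqrt x\,\theta)=\sum_jc_j'x^j$, where
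$$|c_j|\le\frac{\tau^{-j}}{\sqrt{j!}},\qquad|c_j'|\le\frac{(\tau^2\sqrt{2k})^{-j}}{\sqrt{j!}}.$$

*Proof.* Let $\mathcal H_j(v)$ be the part of $e^{\langle v,\xi\rangle-|v|^2/2}$ that has degree $j$ in $v$. Then
$$u(a)=\sum_j\mathbb E[g(\tau\xi)\mathcal H_j(a/\tau)],\qquad\mathbb E[\mathcal H_j(v)\mathcal H_j(v')]=\frac{\langle v,v'\rangle^j}{j!}.$$
Cauchy–Schwarz gives the first bound. Spherical averaging removes the odd degrees, and
$$\|\mathbb E_\theta\mathcal H_{2j}(\theta)\|_2^2=\frac{\mathbb E\theta_1^{2j}}{(2j)!}=\frac1{2^jj!\prod_{l<j}(k+2l)}\le\frac1{(2k)^jj!}.\qquad\square$$

**Lemma 10 (Pole obstruction).** Let $r\ge2$ and $b\ge1$. Let $U,V$ be entire and bounded by $b$ on $|t|\le r$, with $V\ne0$ on $[0,1]$. Suppose $V(t_*)=0$ and $|U(t_*)|\ge1/b$ for some $|t_*|\le r/2$. Then every entire $u$ satisfies
$$\max_{[0,1]}|U/V-u|\ge\Big(2+\max_{|t|\le r}|u|\Big)^{-C(r,b)}.\tag{13}$$
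Suppose also that the $j$th Taylor coefficient of $u$ has modulus at most $B^j/\sqrt{j!}$ for all $j$, and that the left side of (13) is at most $\varepsilon\le\varepsilon_0(r,b)$. Then $B^2\ge c(r,b)\log(1/\varepsilon)$.

*Proof.* We use the two-constants theorem (Ransford, 1995) on the disc slit along $[0,1]$. It gives $\omega=\omega(r)\in(0,1)$ such that every entire $\Psi$ satisfies
$$\max_{|t|\le r/2}|\Psi|\le\Big(\max_{[0,1]}|\Psi|\Big)^\omega\Big(\max_{|t|\le r}|\Psi|\Big)^{1-\omega}.$$
Take $\Psi=U-uV$. The left side is at least $1/b$. The two maxima on the right are at most $b\max_{[0,1]}|U/V-u|$ and $b(2+\max_{|t|\le r}|u|)$. This proves (13). Under the coefficient bound, Cauchy–Schwarz gives $|u(t)|\le\sqrt2\,e^{B^2|t|^2}$, and the second claim follows. $\square$

### D.2 Two bands

Let $1\le\lambda\le\sqrt h$ be finite and let $K=\{z\in\mathbb R:2\lambda/3\le|z|\le\lambda\}$. This set is $\lambda^2$-bounded because it lies in $[-\lambda,\lambda]$. For $t\in[0,1]$,
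$$\zeta(t/\lambda)\ge e^{-1/2}\cdot\tfrac{2\lambda}3\varphi_1(\lambda)\ge e^{-2-\lambda^2/2}\ge e^{-h}.$$
Let $Y=|X|/\lambda\in[2/3,1]$ for $X\sim Q_0$. Then
$$Q_{t/\lambda}(z>0)=\frac{\mathbb Ee^{tY}}{2\,\mathbb E\cosh(tY)}.$$
At $t=iy$, the denominator is nonnegative for $y=\pi/2$ and nonpositive for $y=3\pi/4$. It vanishes between these points. There the numerator has imaginary part at least $1/\sqrt2$.

Lemmas 9 and 10 apply with $r=5$, $b=2e^5$, and $B=\sqrt n/\lambda$. They give
$$N_\varepsilon(K,h)\gtrsim\lambda^2L.$$
The choice $\lambda^2=h$ proves the lower bound in Theorem 1(c). For $h=\infty$, let $\lambda\to\infty$. The choice $\lambda^2=\Lambda$ gives the term $\Lambda L$ in Theorem 1(b).

### D.3 Two shells

Work in $\mathbb R^k$ with $k\ge6$, and put $R^2=\Lambda(k-3)/3$. Start with
$$K_0=\Big\{\tfrac12-\tfrac1k\le\frac{|z|^2}{R^2}\le\tfrac12\Big\},\qquad K_1=\Big\{1-\tfrac1k\le\frac{|z|^2}{R^2}\le1\Big\}.$$
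Increase the inner radius of one shell until $G_0(K_0)=9G_0(K_1)$. Let $K=K_0\cup K_1$.

**The set is $\Lambda$-bounded.** Let $g_i(x)=\log\mathbb E[e^{x\xi_1}\mid\xi\in K_i]$. Given $\xi\in K_i$, the pair $(|\xi|^2,\xi_1)$ has density proportional to $(v-y^2)^{(k-3)/2}e^{-v/2}$ on a convex set of pairs $(v,y)$. Since $v-y^2\le R^2$, the Hessian of its logarithm is at most $-(3/\Lambda)e_ye_y^\top$. By Prékopa's theorem, the marginal of $\xi_1$ is $(3/\Lambda)$-strongly log-concave. So are its exponential tilts. Hence $0\le g_i''\le\Lambda/3$.

The difference $\Delta=g_1-g_0$ is nonnegative, because the Laplace transform of a uniform sphere increases with its radius. Since $\Delta''\le\Lambda/3$, we get $(\Delta')^2\le2\Lambda\Delta/3$. The tilted weight of $K_1$ is $\alpha=e^\Delta/(9+e^\Delta)$. The bound $\alpha(1-\alpha)\le\min\{1/4,e^{-|\Delta-\log9|}\}$ gives
$$\alpha(1-\alpha)\Delta\le\tfrac14\log9+e^{-1}<1.$$
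Therefore $g=\log(0.9e^{g_0}+0.1e^{g_1})$ satisfies
$$g''=(1-\alpha)g_0''+\alpha g_1''+\alpha(1-\alpha)(\Delta')^2\le\Lambda.$$
The covariance of $Q_a$ is the Hessian of $g(|a|)$. Its eigenvalues are $g''(|a|)$ and $g'(|a|)/|a|$. Both are at most $\Lambda$ because $g'(0)=0$.

**A pole.** Put $t=R^2|a|^2/(2k)$, so that $|a|^2\le12t/\Lambda$. The spherical moments in Lemma 9 give
$$e^{g_i(|a|)}=Z_i(t):=\sum_{j\ge0}\frac{t^j}{j!}\,\mathbb E\Big[\frac{|\xi|^{2j}}{R^{2j}}\ \Big|\ \xi\in K_i\Big]\prod_{l<j}\frac k{k+2l},\qquad Q_a(K_1)=\frac{Z_1(t)}{9Z_0(t)+Z_1(t)}.$$
We have $|Z_i(t)|\le e^{|t|}$. As $k\to\infty$, $Z_0\to e^{t/2}$ and $Z_1\to e^t$, uniformly on compact sets and in $\Lambda$.

The limiting denominator vanishes at $2\log9+2\pi i$, which has modulus less than $8$. By Rouché's theorem, for $k$ above an absolute $k_0$, the denominator has a zero in $|t|\le8$ at which $|Z_1|\ge1$. Lemma 10 applies with $r=16$ and $b=10e^{16}$.

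**The lower bound.** One shell was left intact. It corresponds to an interval of values of $|z|^2$ that has length at least $1/6$ and lies in $[k/18,\Lambda k]$. The $\chi^2_k$ density there is at least $e^{-C\Lambda k}$. Thus $\zeta(a)\ge e^{-C_0\Lambda k}$ for $t\in[0,1]$, with an absolute $C_0\ge1$.

Take $k=\lfloor D/C_0\rfloor$, so that $k\le d$ and these centers lie in $A_h$. If $k\ge k_0$, average the simulated probability of $K_1$ over spheres of centers. Lemma 9 gives $B=12n/(\Lambda\sqrt{2k})$, and Lemma 10 gives
$$n\gtrsim\Lambda\sqrt{kL}\gtrsim\Lambda\sqrt{DL}.$$
If $k<k_0$, then $D$ is bounded and the band bound suffices. This completes Theorem 1(b).

**The separated sets.** Take $\Lambda=1$, $f=\mathbf 1_{K_1}$, $S_0=\{0\}$, and $S_1=\{|a|=8\}$. Then $p_0(0)=0.9$. On $S_1$, the value of $p_1$ tends to $e^{16/3}/(9+e^{16/3})>0.9$ as $k\to\infty$.

Put $\tau_0^2=512/\sqrt{2k}$. If $\tau\ge\tau_0$ and $u$ is $\tau$-smoothed, Lemma 9 bounds $\mathbb Eu(8\theta)-u(0)$ by $\sum_{j\ge1}(\tau_0^2/(8\tau^2))^j$. Hence
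$$\min_{S_1}u-\max_{S_0}u\le\frac{\tau_0}{4\tau}\qquad\text{for every }\tau\ge\tau_0.\tag{14}$$

### D.4 The cube

First let $K=[-1,1]$. Every center in $[0,1]$ has occupancy at least $\Phi(0)-\Phi(-2)>e^{-1}$. Put $V(t)=\int_{-1}^1e^{tx-x^2/2}\,dx$. Then
$$\mu(t):=\mathbb E_{Q_t}\frac{1+X}2=\frac{V(t)+V'(t)}{2V(t)}.$$
The function $V$ is even, nonconstant, and of exponential type. By Hadamard's factorization theorem it has a zero. This zero is a pole of $\mu$, whatever its multiplicity. After cancellation of the common factor, Lemma 10 applies with absolute constants. Taking $B=\sqrt n$ gives $N_\varepsilon(K,h)\gtrsim L$.

**Two priors.** Let $E_q$ be the error of the best uniform approximation to $\mu$ on $[0,1]$ by polynomials of degree at most $q\ge1$. The best approximant is bounded by $2$ on $[0,1]$. By Bernstein's growth inequality, it is bounded by $2C^q$ on the disc of Lemma 10. Thus (13) gives $E_q\ge C_2^{-q}$ for an absolute $C_2>1$.

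By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ whose first $q$ moments agree and which satisfy
$$\int\mu\,d\nu_1=\vartheta+E_q,\qquad\int\mu\,d\nu_0=\vartheta-E_q$$
for some $\vartheta$. For large $k$, take $q=\lfloor\log k/(4\log C_2)\rfloor$, so that $E_q\ge k^{-1/4}$.

**The separated sets.** Let $K=[-1,1]^k$ and $f(z)=\mathbf 1\{k^{-1}\sum_i(1+z_i)/2>\vartheta\}$. Define
$$S_1=\Big\{a\in[0,1]^k:\tfrac1k\sum_i\mu(a_i)\ge\vartheta+\tfrac{E_q}2\Big\},\qquad S_0=\Big\{a\in[0,1]^k:\tfrac1k\sum_i\mu(a_i)\le\vartheta-\tfrac{E_q}2\Big\}.$$
The law $Q_a$ is a product. Hoeffding's inequality gives $p_y\ge1-e^{-\sqrt k/2}\ge0.9$ on $S_y$. It also gives $\nu_y^{\otimes k}(S_y)\ge1-e^{-\sqrt k/2}$.

Let $u$ be $\tau$-smoothed. Replace $\nu_0$ by $\nu_1$ one coordinate at a time. Lemma 9, moment matching, and $j!\ge(j/e)^j$ give
$$\Big|\int u\,d(\nu_1^{\otimes k}-\nu_0^{\otimes k})\Big|\le k\sum_{j>q}\frac{\tau^{-j}}{\sqrt{j!}}\le k\sum_{j>q}\Big(\frac{\sqrt{e/q}}\tau\Big)^j.$$
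Put $\tau_0=C_3/\sqrt{\log k}$. Since $q\asymp\log k$, a large absolute $C_3$ makes the right side at most $\tau_0/(8\tau)$ for every $\tau\ge\tau_0$.

The function $u$ is $\tau^{-1}$-Lipschitz, so it oscillates by at most $\sqrt k/\tau$ on $[0,1]^k$. Passing from the two integrals to $\min_{S_1}u$ and $\max_{S_0}u$ costs at most $2\sqrt k\,e^{-\sqrt k/2}/\tau$. Hence (14) also holds for this example when $k$ is large.

**The lower bound.** Take $k=\lfloor\min\{d,h\}\rfloor$, so that $[0,1]^k\subseteq A_h$. A simulator with error at most $0.1$, followed by $f$, makes the left side of (14) at least $0.6$. Therefore $n^{-1/2}<\tau_0$, which gives $n\gtrsim\log k$. For bounded $k$, the bound $n\gtrsim L$ suffices. This completes Theorem 1(a).

### D.5 Proof of Theorem 5

Take $k=d$ in the cube and shell constructions. In each case $p_y\ge0.9$ on $S_y$, and (14) holds with $\tau_0\le C/\Gamma$. The function $u=\tilde p_1$ is $\tau$-smoothed.

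If $\tau\le\tau_0$, the left side of (2) is at most $\tau_0z$. If $\tau>\tau_0$, then (14) gives a label $y$ and a point $a\in S_y$ with $\tilde p_y(a)\le\frac12+\frac{\tau_0}{8\tau}$. Since $\Phi^{-1}(\frac12+x)\le3x$ for $0\le x\le1/8$, the radius at that point is at most $\tau_0$. $\square$

## Appendix E. Earlier ingredients of each result

| Result | Earlier ingredient | Added here |
|---|---|---|
| Algorithm 1 | Proximal sampler and its contraction (Lee et al., 2021) | Implementation from proposals alone, and optimality among all simulators |
| Proposition 2 | Unbiased estimation with imaginary noise (Stefanski, 1989) and signed kernels (Lou et al., 2025) | Normalization through completeness, under one complex moment condition |
| Proposition 3 and Lemma 7 | Hypercontractivity, decoupling (Vershynin, 2018), and faster asymptotic decay under moment matching (Chen and Niles-Weed, 2022) | A nonasymptotic, dimension-free quadratic bound |
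| Lower bounds in Theorem 1 | Two-band filters (Khilji et al., 2026), normalizer zeros (Vence-Nogueira, 2026), and moment-matched priors (Cai and Low, 2011) | Matching dependence on $d$, $h$, $\Lambda$, and $\varepsilon$ |
| Theorem 5 | The $d^{1/4}$ detection threshold (Ingster and Suslina, 2003) | Soundly certified filters that outperform every unfiltered base classifier |
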